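# Calibrated Behavior Cloning with Likelihood-Free Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavior cloning with the log loss learns a stochastic expert from a number of demonstrations that does not grow with the horizon. The log loss needs action probabilities, however, and many policies can only be sampled. We determine what is lost in that case. For a finite class $\Pi$, horizon $H$, $A\ge3$ actions and $k\ge2$ policy samples per demonstrated state, we find the minimax regret up to universal constants. With constant $k$, regret $\varepsilon$ takes $\Theta(A^2H^3\log|\Pi|/\varepsilon^4)$ demonstrations. The horizon-free count $\Theta(\log|\Pi|/\varepsilon^2)$ returns exactly when $k$ reaches order $AH/\varepsilon^2$. One loss with no tuning parameter is optimal for every $k$. It scores the demonstrated action by the harmonic number of its count among the samples, and it is calibrated by a bonus for distinct samples. We also show that order $AH^2\log|\Pi|/\varepsilon^4$ draws are needed in total, even with adaptive sampling and arbitrarily many demonstrations.

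## 1 Introduction

In imitation learning, an agent watches an expert and tries to act equally well without seeing rewards. The simplest method, behavior cloning, fits the expert's actions by supervised learning. Its classical guarantees deteriorate with the horizon because errors compound (Ross & Bagnell, 2010). Foster et al. (2024) showed that the right loss avoids this. If the expert lies in a finite class $\Pi$ and the total reward is at most one, minimizing the log loss on $n$ demonstrations gives regret $O(\sqrt{\log|\Pi|/n})$ at every horizon.

This guarantee requires the probability that each policy assigns to each demonstrated action. A policy that acts after hidden reasoning, runs a randomized search, or sits behind an output-only interface does not provide it. Such *likelihood-free* policies have to be fitted and compared through their samples.

Voelcker et al. (2025) study a related difficulty in model-based reinforcement learning. They show that inserting model samples into a squared loss adds a variance term, which makes the loss *uncalibrated*: it can prefer a wrong model with low variance. They also show that further model samples can cancel this term. We carry their idea to imitation learning, where the loss to be corrected is a sampled version of the log loss.

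**Research question:** (a) Is there a calibrated sample-based loss that keeps the horizon-free guarantee of the log loss? (b) How many demonstrations and policy samples does any likelihood-free learner need? To our knowledge, the minimax tradeoff behind these questions was not known.

**Contributions:** Let $L=\log M$, where $M\ge2$ bounds $|\Pi|$, and put
$$s=\frac{AH}{k},\qquad v=\min\{s,H\}.$$
For all $A\ge3$, $k\ge2$ and $H,n\ge1$, we prove that the minimax regret is
$$\mathcal R(n,k)\asymp\min\left\{1,\ \sqrt{\frac Ln}+\left(\frac{v(1+s)^2L}{n}\right)^{1/4}\right\}.\tag{1}$$

In the first part of the paper, we construct a calibrated loss that attains (1). It is the variance-corrected squared loss at $k=2$ and tends to the log loss as $k$ grows.

In the second part, we prove the matching lower bound for all learners. We also determine the number of draws needed under adaptive allocation.

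## 2 Background

**Imitation learning:** We consider an episodic Markov decision process (MDP) with a countable state space, $A$ actions and horizon $H$. The state includes the time step. A policy $\pi$ induces a law $P^\pi$ on trajectories $(x_1,a_1,\dots,x_H,a_H)$. The learner receives $n$ independent trajectories of an expert $\pi^*\in\Pi$.

The learner never observes rewards, so we measure
$$\mathrm{Reg}(\pi)=\sup_r\,\bigl[J_r(\pi^*)-J_r(\pi)\bigr].$$
Here $J_r$ is the expected total reward, and $r$ ranges over reward functions whose total lies in $[0,1]$ on every trajectory. Clearly $\mathrm{Reg}(\pi)\le\mathrm{TV}(P^{\pi^*},P^\pi)$.

**Autoregressive models:** In an *autoregressive* MDP, the state consists of a random prompt and the actions taken so far. Regret and total variation then coincide. Our lower bounds use such MDPs, so (1) is also the minimax rate for sequence modeling in total variation.

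Throughout, $c,C>0$ denote universal constants, and $\asymp$ hides only such constants.

## 3 The sample-based behavior cloning framework

### 3.1 Sampling access

The policies in $\Pi$ are black boxes. A *draw* at a state $x$ returns one action $b^\pi\sim\pi(\cdot|x)$ for every $\pi\in\Pi$. Different draws are independent. Within a draw, the actions may be coupled arbitrarily, as happens when all policies are run on the same noise. An *instance* consists of the MDP, the class, this coupling and the expert.

A *$k$-sample learner* sees the demonstrations and $k$ fresh draws at each of the $nH$ demonstrated steps. It may return any policy, including one that calls the samplers at the states it visits after deployment.

We define $\mathcal R(n,k)$ as the infimum over such learners of the worst-case expected regret. The worst case is over instances with horizon $H$, $A$ actions and $|\Pi|\le M$.

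### 3.2 The harmonic loss family

Fix a state with demonstrated action $a$. Let $b_1,\dots,b_k$ be samples from a candidate action distribution $q$, and write $K=k-1$. Define
$$N=\#\{i\le K:b_i=a\},\qquad D=\#\{b_1,\dots,b_k\},\qquad h(N)=\sum_{j=1}^N\frac1j .$$
Thus $N$ counts matches among the first $K$ samples, and $D$ counts the distinct actions among all $k$.

The *harmonic loss* is $-h(N)$. For $k=2$ it rewards a single matching sample. As $k\to\infty$, the shifted loss $h(K)-h(N)$ converges to $-\log q_a$. Unlike the logarithm of an empirical frequency, it is always finite.

## 4 Analysis of sample-based losses with stochastic experts

### 4.1 Calibration of sample-based losses

**Definition 1.** A loss $\ell(b_1,\dots,b_k;a)$ is *calibrated* if, for every action distribution $p$, its expectation under $a\sim p$ and independent $b_i\sim q$ is uniquely minimized at $q=p$.

The harmonic loss is not calibrated, because it favors dropping rare actions. Over a long horizon, this small bias becomes a large regret.

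**Proposition 1.** *For every $k\ge2$ and $H\ge1$, there is an instance with two actions and two policies in which the minimizer of the expected harmonic loss has regret at least $1-e^{-H/(2k)}$.*

Appendix A.1 contains the proofs for this section.

### 4.2 Correcting the bias with policy samples

The bias can be cancelled exactly by a term that involves only the policy's own samples. We define the *calibrated harmonic loss*
$$\ell(b_1,\dots,b_k;a)=-h(N)-\frac Dk .\tag{2}$$
For $k=2$ this equals $-\mathbf 1\{b_1=a\}+\frac12\mathbf 1\{b_1=b_2\}-1$. Up to a constant, it is an unbiased estimate of half the squared distance between $q$ and the indicator of $a$. This is the variance correction of Voelcker et al. (2025), applied to action indicators.

For general $k$, the mean of (2) given $a$ is
$$\bar\ell(q,a)=-\varphi(q_a)-\sum_b\psi(q_b),$$
where
$$\varphi(z)=\mathbb E\,h(\mathrm{Bin}(K,z)),\qquad \psi(z)=\frac{1-(1-z)^k}{k}.$$
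The excess loss controls the divergence
$$w(p,q)=\sum_aw_a,\qquad w_a=\frac{(p_a-q_a)^2}{\max\{p_a,q_a\}+1/K}.$$

**Proposition 2.** *For all distributions $p,q$ and all $k\ge2$,*
$$\mathbb E_{a\sim p}\bigl[\bar\ell(q,a)-\bar\ell(p,a)\bigr]=\sum_a\int_{p_a}^{q_a}(z-p_a)\varphi'(z)\,dz\ \ge\ \tfrac12w(p,q).$$
*In particular, the loss (2) is calibrated.*

On probabilities above $1/k$, the divergence $w$ behaves like the squared Hellinger distance, on which the horizon-free analysis of the log loss rests. Below $1/k$, it behaves like $k$ times the squared Euclidean distance.

### 4.3 Regret of the calibrated loss

**Proposition 3.** *Let $\hat\pi\in\Pi$ minimize the sum of (2) over all demonstrated steps. Let $\delta\in(0,1)$ and $\Lambda=\log(3M/\delta)$. With probability at least $1-\delta$,*
$$\mathrm{TV}(P^{\pi^*},P^{\hat\pi})\le C\left[\sqrt{\frac\Lambda n}+\left(\frac{v(1+s)^2\Lambda}{n}\right)^{1/4}\right].$$

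Integrating over $\delta$ gives the upper bound in (1). In the proof, $v$ measures the sampling variance of the loss on one trajectory. The factor $1+s$ accounts for actions whose probabilities lie below the resolution $1/k$.

> **Insight 1 (Calibrating a sampled log loss).** A bonus of $1/k$ per distinct sampled action makes the harmonic loss calibrated. Its regret then vanishes as demonstrations accumulate, for every fixed $k\ge2$.

## 5 Limits of likelihood-free imitation

### 5.1 A fixed number of draws per state

**Proposition 4.** *For $A\ge3$ and $k\ge2$, every $k$-sample learner has, on some autoregressive instance,*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\min\left\{1,\ \sqrt{\frac Ln}+\left(\frac{v(1+s)^2L}{n}\right)^{1/4}\right\}.$$

Appendix A.2 contains the proofs for this section.

To see informally why the horizon enters cubically, take $A$ and $k$ constant. Let two policies each play, with probability $\mu=\varepsilon/H$ per step, an action that the other never plays. Their trajectory laws differ by order $\varepsilon$.

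The evidence about the expert comes from steps where the expert and a policy sample choose the same rare action, which has probability of order $\mu^2$. With few samples, these coincidences look like the frequent coincidences on actions that both policies share. The learner must therefore detect a shift of order $\mu^2$ in a frequency of order one. This takes $\mu^{-4}$ steps, or $H^3/\varepsilon^4$ demonstrations.

### 5.2 Adaptive allocation of draws

A learner could instead spend its draws on the states that appear most informative.

**Proposition 5.** *Let $A\ge3$. Suppose a learner receives $n$ demonstrations and makes at most $Q\ge1$ draws, at adaptively chosen states. On some autoregressive instance,*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge c\min\left\{1,\ \sqrt{\frac Ln}+\left(\frac{AH^2L}{Q}\right)^{1/4}\right\}.$$

For $\varepsilon$ below a universal constant, regret $\varepsilon$ therefore requires $n\ge cL/\varepsilon^2$ and $Q\ge cAH^2L/\varepsilon^4$. Proposition 3 with $k=\lceil AH/\varepsilon^2\rceil$ meets both requirements simultaneously, up to constants.

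Both lower bounds also cover learners that choose the executed actions while observing the expert's, as in DAgger (Ross et al., 2011). For this we assume that, during data collection, they draw only at states they have already reached.

### 5.3 Deterministic experts and single draws

**Proposition 6.** *Suppose $k=1$.*

1. *If the expert is deterministic, then with probability at least $1-\delta$, every policy whose samples match all demonstrated actions has regret at most $\log(M/\delta)/n$.*
2. *If the expert may be stochastic, then for every $n$, every learner that returns a member of $\Pi$ has expected regret at least $1/5$ on some instance with $H=1$, two actions and two policies.*

Stochastic experts are thus responsible both for the dependence on the horizon and for the need for a second sample.

### 5.4 Discussion of the rates

Table 1 solves (1) for $n$.

| Draws per step | Demonstrations | Total draws |
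|---|---|---|
| $2\le k\le A$ | $A^2H^3L/(k^2\varepsilon^4)$ | $A^2H^4L/(k\varepsilon^4)$ |
| $A\le k\le AH$ | $A^3H^3L/(k^3\varepsilon^4)$ | $A^3H^4L/(k^2\varepsilon^4)$ |
| $AH\le k\le AH/\varepsilon^2$ | $AHL/(k\varepsilon^4)$ | $AH^2L/\varepsilon^4$ |
| $k\ge AH/\varepsilon^2$ | $L/\varepsilon^2$ | $kHL/\varepsilon^2$ |

*Table 1: Resources necessary and sufficient for a small regret $\varepsilon$, up to constants. The calibrated harmonic loss attains every row.*

For $M=2$, our hard instances sample the two policies independently. The dependence on $A,H,k$ and $\varepsilon$ is therefore not caused by an unfavorable coupling. Shared noise is used only to obtain the factor $L$ in the sampling terms of the lower bounds.

> **Insight 2 (Spending a sampling budget).** Two samples per step suffice for calibration, but in the worst case they use order $AH^2$ times more draws than necessary. The total is minimized by taking between $AH$ and $AH/\varepsilon^2$ samples per step on fewer demonstrations.

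## 6 Related work

**Horizon in imitation learning:** Rajaraman et al. (2020) study minimax rates for tabular imitation, and Foster et al. (2024) prove horizon-free guarantees for general classes. Rohatgi et al. (2025) analyze error amplification under misspecification, and Sriraman et al. (2026) study noisy expert feedback. These works treat the candidate policies as known conditional distributions. Our lower bounds hold for a well-specified class and uncorrupted demonstrations, and they arise from sampling access alone.

**Losses computed from samples:** Corrections of the kind used by Voelcker et al. (2025) also appear in simulated least squares (Laffont et al., 1995) and fair ensemble scores (Ferro, 2014). The closest work is Frongillo et al. (2023). They characterize proper losses for black-box generative models through unbiased estimators of polynomials, and they obtain cross-entropy with a random number of samples. The loss (2) belongs to their general class. Our contribution is its specific form and its minimax optimality for sequences.

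Simulated likelihoods are classical (Diggle & Gratton, 1984). Harmonic sums estimate log-probabilities in inverse binomial sampling (van Opheusden et al., 2020). Up to a constant, $\varphi$ is the truncated logarithmic series that Tajwar et al. (2026) use as a reinforcement learning objective.

**Likelihood-free testing:** Gerber & Polyanskiy (2024) determine the tradeoff between real and simulated samples for testing between two distributions. They observe many real samples from one distribution. We observe one expert action per state and measure error on whole trajectories.

Our lower bounds borrow two ideas. Masking rare symbols with common ones is standard in closeness testing (Batu et al., 2013; Chan et al., 2014). The proof of Proposition 5 reduces to adaptively estimating a mixture of coins, a problem studied by Lee & Valiant (2021).

## 7 Conclusions

We determined the minimax regret of behavior cloning when policies can only be sampled. With few samples per step, the number of demonstrations must grow cubically with the horizon. Recovering the guarantee of the log loss requires a number of samples per step that is linear in the horizon. One calibrated loss is optimal across this whole range.

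Our results concern finite action sets and finite classes containing the expert. The corresponding tradeoffs under misspecification, and for continuous actions with smooth densities, remain to be determined.

## References

- Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. Testing closeness of discrete distributions. *Journal of the ACM*, 2013.
- Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- Diggle, P. J. and Gratton, R. J. Monte Carlo methods of inference for implicit statistical models. *JRSS B*, 1984.
- Ferro, C. A. T. Fair scores for ensemble forecasts. *Quarterly Journal of the Royal Meteorological Society*, 2014.
- Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024. arXiv:2407.15007.
- Frongillo, R., Kimpara, D., and Waggoner, B. Proper losses for discrete generative models. *ICML*, 2023. arXiv:2211.03761.
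- Gerber, P. R. and Polyanskiy, Y. Likelihood-free hypothesis testing. *IEEE Transactions on Information Theory*, 2024.
- Laffont, J.-J., Ossard, H., and Vuong, Q. Econometrics of first-price auctions. *Econometrica*, 1995.
- Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- Rajaraman, N., Yang, L. F., Jiao, J., and Ramchandran, K. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. J. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- Ross, S. and Bagnell, J. A. Efficient reductions for imitation learning. *AISTATS*, 2010.
- Ross, S., Gordon, G., and Bagnell, J. A. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
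- Sriraman, V., Liu, P., Hsu, D., and Block, A. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
- Tajwar, F. et al. Maximum likelihood reinforcement learning. Preprint, 2026.
- van Opheusden, B., Acerbi, L., and Ma, W. J. Unbiased and efficient log-likelihood estimation with inverse binomial sampling. *PLoS Computational Biology*, 2020.
- Voelcker, C., Pedan, A., Ahmadian, A., Abachi, R., Gilitschenski, I., and Farahmand, A.-m. Calibrated value-aware model learning with probabilistic environment models. *ICML*, 2025.

## A Proofs

### A.1 Propositions of Section 4

#### A.1.1 Helper lemmata

**Lemma 1.** *For $z\in[0,1]$, we have $\psi'(z)=1-z\varphi'(z)$ and*
$$\max\left\{1,\frac1{z+1/K}\right\}\le\varphi'(z)\le\min\left\{K,\frac1z\right\}.$$

*Proof.* Let $N'\sim\mathrm{Bin}(K-1,z)$. Differentiating the binomial expectation gives
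$$\varphi'(z)=K\,\mathbb E\,[h(N'+1)-h(N')]=K\,\mathbb E\frac1{1+N'}=\frac{1-(1-z)^K}{z}=\sum_{j=0}^{K-1}(1-z)^j.$$
The claims follow from this, from $\psi'(z)=(1-z)^K$, and from $(1-z)^K\le1/(1+Kz)$. ∎

The next two lemmata treat separately the randomness of the expert's action and that of the policy samples.

**Lemma 2.** *For $0\le\lambda\le1/2$,*
$$\mathbb E_{a\sim p}\,e^{-\lambda(\bar\ell(q,a)-\bar\ell(p,a))}\le e^{-\lambda w(p,q)/12}.$$

*Proof.* By $\log y\le y-1$ and $\sum_a(q_a-p_a)=0$, the logarithm of the left side is at most $-\sum_aF_a(q_a)$, where
$$F_a(z)=p_a\bigl(1-e^{\lambda(\varphi(z)-\varphi(p_a))}\bigr)-\lambda\bigl(\psi(z)-\psi(p_a)\bigr)+\lambda(z-p_a).$$
We have $F_a(p_a)=0$, and Lemma 1 gives
$$F_a'(z)=\lambda\varphi'(z)\bigl(z-p_ae^{\lambda(\varphi(z)-\varphi(p_a))}\bigr).$$
Since $0\le\varphi'(z)\le1/z$ and $\lambda\le1/2$, the number $p_ae^{\lambda(\varphi(z)-\varphi(p_a))}$ lies between $p_a$ and $\sqrt{p_az}$.

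If $q_a\ge p_a$, we use $z-\sqrt{p_az}\ge(z-p_a)/2$ to get
$$F_a(q_a)\ge\frac{\lambda}{q_a+1/K}\int_{p_a}^{q_a}\frac{z-p_a}2\,dz=\frac{\lambda w_a}4.$$
If $q_a<p_a$, we use $\sqrt{p_az}-z\ge z(p_a-z)/(2p_a)$ on $[0,p_a]$. With $\Delta=p_a-q_a\le p_a$, this gives
$$F_a(q_a)\ge\frac{\lambda}{p_a+1/K}\left(\frac{\Delta^2}4-\frac{\Delta^3}{6p_a}\right)\ge\frac{\lambda w_a}{12}.$$
Summing over $a$ completes the proof. ∎

**Lemma 3.** *Let $a\sim p$ and $b_1,\dots,b_k\sim q$ be independent, and let $Z=\ell(b_1,\dots,b_k;a)-\bar\ell(q,a)$. For $|\lambda|\le1/5$,*
$$\log\mathbb E\,e^{\lambda Z}\le136\lambda^2v/H+272\lambda^2w(p,q).$$

*Proof.* First condition on $a$, and put $\eta=Kq_a$.

Extend $h$ to $[0,\infty)$ by $h(z)=\sum_{j\ge1}\bigl(\frac1j-\frac1{j+z}\bigr)$. Then $h'(z)=\sum_{j\ge1}(j+z)^{-2}\le2/(1+z)$. Hence the variables
$$X=h(N)-h(\eta),\qquad Y=\frac{1+N}{1+\eta}$$
satisfy $|X|\le2|\log Y|$. Since $\mathbb EY=1$ and $\mathbb E[1/(1+N)]\le\min\{1,1/\eta\}$,
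$$\mathbb E[\cosh(X/2)-1]\le\frac{\mathbb E[1/Y]-1}2\le\frac{\min\{\eta,1/\eta\}}2\le\frac1{1+\eta}.$$
For $|\theta|\le1/2$, it follows that
$$\log\mathbb E\,e^{\theta(X-\mathbb EX)}\le\mathbb E[e^{\theta X}-1-\theta X]\le2\,\mathbb E[\cosh(\theta X)-1]\le\frac{8\theta^2}{1+\eta}.$$
The last step uses $\cosh(\alpha y)-1\le\alpha^2(\cosh y-1)$ for $|\alpha|\le1$.

Changing one sample changes $D/k$ by at most $1/k$. The bounded differences inequality therefore gives $\log\mathbb E\,e^{\theta(D-\mathbb ED)/k}\le\theta^2/(8k)$. By Cauchy–Schwarz and $1+\eta\le k$,
$$\log\mathbb E[e^{\lambda Z}\mid a]\le\frac{16\lambda^2}{1+\eta}+\frac{\lambda^2}{4k}\le\frac{17\lambda^2}{1+Kq_a}.$$

Now average over $a$, using $e^y\le1+2y$ on $[0,1]$:
$$\log\mathbb E\,e^{\lambda Z}\le34\lambda^2\sum_a\frac{p_a}{1+Kq_a}.$$
If $q_a\ge p_a/2$ or $p_a\le1/K$, the summand is at most $\min\{p_a,2/K\}$. Otherwise $w_a\ge p_a/8$, so the summand is at most $8w_a$. The sum is therefore at most
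$$\min\{1,2A/K\}+8w(p,q)\le4v/H+8w(p,q).\qquad∎$$

The last lemma passes from single steps to trajectories. Define
$$w^\pi(x)=w\bigl(\pi^*(\cdot|x),\pi(\cdot|x)\bigr),\qquad \bar w(\pi)=\mathbb E_{\pi^*}\min\Bigl\{1,\sum_{t=1}^Hw^\pi(x_t)\Bigr\}.$$

**Lemma 4.** *Every policy satisfies $\mathrm{TV}(P^{\pi^*},P^\pi)\le15\sqrt{(1+s)\bar w(\pi)}$.*

*Proof.* Write $\bar w=\bar w(\pi)$, and take all expectations under the expert. Let $R_t=\pi(a_t|x_t)/\pi^*(a_t|x_t)$. The dynamics cancel in the likelihood ratio, so the total variation equals $\mathbb E(1-\prod_tR_t)_+$.

Let $T$ be the first $t$ with $\sum_{t'\le t}w^\pi(x_{t'})>1$, or $H+1$ if there is none. The event $\{t<T\}$ is determined before $a_t$ is drawn. Moreover,
$$\Pr(T\le H)\le\bar w,\qquad\mathbb E\sum_{t<T}w^\pi(x_t)\le\bar w.$$

At a given state, let $p$ and $q$ be the action distributions of $\pi^*$ and $\pi$. Call $a$ *regular* if $p_a\ge1/K$ and $p_a/2\le q_a\le2p_a$.

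*Irregular actions.* If $\max\{p_a,q_a\}\le2/K$, then $|p_a-q_a|\le\sqrt{3w_a/K}$. If $a$ is irregular and the maximum exceeds $2/K$, then $|p_a-q_a|$ is at least half the maximum, so $|p_a-q_a|\le3w_a$. By Cauchy–Schwarz and $K\ge k/2$,
$$I:=\mathbb E\sum_{t<T}\ \sum_{a\text{ irregular at }x_t}|p_a-q_a|\le3\bar w+\sqrt{6s\bar w}.$$

*Regular actions.* Let $G=\sum_{t<T}\mathbf 1\{a_t\text{ regular}\}\log R_t$. A regular action has $(p_a-q_a)^2/p_a\le3w_a$. For $y\in[1/2,2]$, we have $\log y\ge(y-1)-(y-1)^2$ and $|\log y|\le2|y-1|$.

Since $\sum_a(q_a-p_a)=0$, the $t$-th term of $G$ has conditional mean at least
$$-\sum_{a\text{ irregular}}|p_a-q_a|-3w^\pi(x_t).$$
Its conditional second moment is at most $12w^\pi(x_t)$. Splitting $G$ into a martingale and the sum of its conditional means gives
$$\mathbb E(-G)_+\le\sqrt{12\bar w}+I+3\bar w.$$

*Combining the two.* For $y,z\ge0$ we have $(1-yz)_+\le(1-y)_++(1-z)_+$. Also $(1-e^G)_+\le(-G)_+$. Thus the total variation is at most
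$$\Pr(T\le H)+I+\mathbb E(-G)_+\le10\bar w+\sqrt{12\bar w}+2\sqrt{6s\bar w}.$$
As $\bar w\le1$, this is at most $15\sqrt{(1+s)\bar w}$. ∎

#### A.1.2 Main results: calibration

*Proof of Proposition 1.* Take an autoregressive MDP with actions $0$ and $1$. The expert plays $1$ with probability $z=1/(2k)$ at every step. The other policy always plays $0$.

By $1\le\varphi'\le K$, the per-step expected harmonic loss of the other policy, minus that of the expert, is
$$z\varphi(z)-(1-z)\bigl(\varphi(1)-\varphi(1-z)\bigr)\le Kz^2-(1-z)z=z(kz-1)<0.$$
So the other policy is the minimizer. For the reward that pays one if action $1$ was ever played, its regret is $1-(1-z)^H\ge1-e^{-H/(2k)}$. ∎

*Proof of Proposition 2.* The excess loss equals
$$-\sum_a\int_{p_a}^{q_a}\bigl[p_a\varphi'(z)+\psi'(z)\bigr]\,dz.$$
Substituting $\psi'(z)=1-z\varphi'(z)$ and using $\sum_a(q_a-p_a)=0$ gives the identity. Between $p_a$ and $q_a$, Lemma 1 gives $\varphi'\ge1/(\max\{p_a,q_a\}+1/K)$, which yields the inequality. ∎

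#### A.1.3 Main result: upper bound

*Proof of Proposition 3.* Number the $nH$ demonstrated steps consecutively. Let $\ell_t(\pi)$ be the loss (2) of $\pi$ at step $t$, and let $\bar\ell_t^*=\bar\ell(\pi^*(\cdot|x_t),a_t)$. Write $\mathbb E_t$ for expectation given $x_t$ and all earlier steps and draws.

Fix $0<\lambda\le2^{-14}$. Cauchy–Schwarz, with Lemmata 2 and 3 applied at $2\lambda$ and $-2\lambda$, gives
$$\begin{aligned}\log\mathbb E_t\,e^{-\lambda(\ell_t(\pi)-\bar\ell_t^*)}&\le-\frac\lambda{12}w^\pi(x_t)+544\lambda^2w^\pi(x_t)+272\lambda^2\frac vH\\&\le-\frac\lambda{24}w^\pi(x_t)+272\lambda^2\frac vH.\end{aligned}$$
Lemma 3 also gives $\log\mathbb E_t\,e^{\lambda(\ell_t(\pi^*)-\bar\ell_t^*)}\le272\lambda^2v/H$.

Iterate these bounds and apply Markov's inequality. Each of the following fails with probability at most $\delta/(3M)$, the first for each fixed $\pi$:
$$\sum_t\bigl(\ell_t(\pi)-\bar\ell_t^*\bigr)\ge\frac1{24}\sum_tw^\pi(x_t)-272\lambda nv-\frac\Lambda\lambda,\tag{3}$$
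$$\sum_t\bigl(\ell_t(\pi^*)-\bar\ell_t^*\bigr)\le272\lambda nv+\frac\Lambda\lambda.\tag{4}$$

For fixed $\pi$, let $Y_i$ be the sum of $w^\pi$ along demonstration $i$, truncated at one. The $Y_i$ are independent with mean $\bar w(\pi)$, and $e^{-Y_i}\le1-Y_i/2$. Hence, except with probability $\delta/(3M)$,
$$\frac n2\bar w(\pi)\le\sum_iY_i+\Lambda\le\sum_tw^\pi(x_t)+\Lambda.\tag{5}$$

By a union bound, (3)–(5) hold for all $\pi\in\Pi$ with probability at least $1-\delta$. This requires no independence between policies. Since $\sum_t\ell_t(\hat\pi)\le\sum_t\ell_t(\pi^*)$, we obtain $n\bar w(\hat\pi)\le C(\lambda nv+\Lambda/\lambda)$. Choosing $\lambda=\min\{2^{-14},\sqrt{\Lambda/(nv)}\}$ and applying Lemma 4 yields
$$\mathrm{TV}(P^{\pi^*},P^{\hat\pi})\le C\sqrt{(1+s)\left(\frac\Lambda n+\sqrt{\frac{v\Lambda}n}\right)}.$$

For $s\le1$, this implies the claim directly. For $s>1$ and $\Lambda\le n$, we have $v\ge1$, so $\Lambda/n\le\sqrt{v\Lambda/n}$ and the claim follows again. For $\Lambda>n$, it holds because total variation is at most one. ∎

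### A.2 Propositions of Section 5

#### A.2.1 Helper construction and lemma

Both lower bounds use the same construction. A *gadget* consists of

- a random *type* $\theta$ with finite range,
- two action distributions $p_\theta^+$ and $p_\theta^-$,
- an event $S$ on sequences $(\theta_t,a_t)_{t\le H}$.

Let $\alpha_\pm$ be the probability of $S$ when these pairs are independent and $a_t\sim p^\pm_{\theta_t}$. The *gap* of the gadget is $g=\alpha_+-\alpha_-$.

**The random instance:** Let $d=\lfloor\log_2M\rfloor\asymp L$, and let $B\ge n$ be an integer. The MDP is autoregressive, with a uniform prompt $(j,i)\in[d]\times[B]$. We call $j$ the *group*. Every state $x$ receives an independent type $\theta(x)$.

For $\sigma\in\{\pm\}^d$, the policy $\pi_\sigma$ plays $p^{\sigma_j}_{\theta(x)}$ at states $x$ of group $j$. A draw at $x$ generates independent actions $b^\pm\sim p^\pm_{\theta(x)}$, and $\pi_\sigma$ reports $b^{\sigma_j}$. The expert is $\pi_\sigma$ for a uniform $\sigma$.

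**The strengthened learner:** On reaching a state, the learner sees the expert's action. It may draw there at any later time, and it chooses which action to execute. After the last episode, it is told the types of all unvisited states. Draws at those states can then be simulated, so we count only draws at visited states. This covers every learner in Propositions 4 and 5.

We analyze the experiment in which the $n$ indices $i$ are drawn without replacement, so that all visited states are distinct. Let $\mathbb T_\sigma$ be the law of the learner's transcript in this experiment, including its internal randomness and averaged over the types. Let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped, and put
$$\kappa=\frac1d\sum_{j=1}^d\mathbb E_\sigma\,\mathrm{KL}(\mathbb T_\sigma\,\|\,\mathbb T_{\sigma^{(j)}}).$$

**Lemma 5.** *If $g>0$ and $\kappa\le1/2$ for all $B\ge n$, then the learner has expected regret at least $g/8$ on some fixed instance.*

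*Proof.* We use Assouad's argument. In each group, the reward may pay for either $S$ or its complement at the last step. Therefore
$$\mathrm{Reg}(\hat\pi)\ge\frac1d\sum_j\bigl|P^{\pi_\sigma}(S\mid j)-P^{\hat\pi}(S\mid j)\bigr|.$$

Given $\sigma$, the quantity $P^{\pi_\sigma}(S\mid j)$ averages $B$ independent variables in $[0,1]$ with mean $\alpha_{\sigma_j}$. Its expected distance from $\alpha_{\sigma_j}$ is at most $B^{-1/2}$.

Let $F_j$ be the probability under $\hat\pi$, given group $j$, that the prompt is unvisited and $S$ occurs. It is a function of the transcript and lies within $n/B$ of $P^{\hat\pi}(S\mid j)$. Since $|F_j-\alpha_+|+|F_j-\alpha_-|\ge g$,
$$\mathbb E_{\mathbb T_\sigma}|F_j-\alpha_{\sigma_j}|+\mathbb E_{\mathbb T_{\sigma^{(j)}}}|F_j-\alpha_{-\sigma_j}|\ge g\bigl(1-\mathrm{TV}(\mathbb T_\sigma,\mathbb T_{\sigma^{(j)}})\bigr).$$
Average over $\sigma$ and $j$. Pinsker's and Jensen's inequalities give
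$$\frac1d\sum_j\mathbb E|F_j-\alpha_{\sigma_j}|\ge\frac g2\bigl(1-\sqrt{\kappa/2}\bigr)\ge\frac g4.$$

Drawing the indices with replacement changes the expected regret by at most $n^2/B$. The regret averaged over instances is thus at least $g/4-B^{-1/2}-(n+n^2)/B$. This exceeds $g/8$ for large $B$. ∎

In both gadgets below, $m=\lfloor(A-1)/2\rfloor\ge A/4$. We use the actions $(e,y)\in[m]\times\{\pm1\}$ and one idle action.

#### A.2.2 Main result: adaptive draws

*Proof of Proposition 5.* Let $0<\beta\le1/(2\sqrt H)$. The type is a uniform vector $\xi\in\{\pm1\}^m$, and
$$p_\xi^\pm(e,y)=\frac{1\pm\beta\xi_ey}{2m}.$$

*The gap.* Let $H'=2l+1$ be the largest odd number not exceeding $H$. Let $S$ be the event that $\xi_ey=1$ at a majority of the first $H'$ steps. Let $f(z)$ be the probability of a positive majority among $H'$ independent signs of mean $z$. For $|z|\le\beta$,
$$f'(z)=\frac{H'}2\binom{2l}l4^{-l}(1-z^2)^l\ge\frac{H'}2\cdot\frac1{\sqrt{2H'}}\cdot\frac78\ge\frac{\sqrt H}5.$$
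Hence $g=f(\beta)-f(-\beta)\ge2\beta\sqrt H/5$.

We bound $\kappa$ in two ways. Both use the fact that two signs with means $z,z'\in[-1/2,1/2]$ have KL divergence at most $(z-z')^2/(1-z'^2)\le\frac43(z-z')^2$.

*Counting demonstrations.* Revealing all types can only increase $\kappa$. Only the expert's actions then depend on $\sigma$. Each group contains $nH/d$ of them in expectation, and each contributes at most $\frac43(2\beta)^2$. Thus $\kappa\le6\beta^2nH/d$.

*Counting draws.* Now keep the types hidden, and apply the chain rule to $\mathrm{KL}(\mathbb T_\sigma\|\mathbb T_{\sigma^{(j)}})$. At a new state, the expert's action $(e^*,y^*)$ is uniform on $[m]\times\{\pm1\}$ under every $\sigma$, so it contributes nothing. Neither do the unvisited types or the draws outside group $j$.

Consider the next sample at a visited state of group $j$. Given the transcript, the signs $\xi_e$ remain independent. For $e\ne e^*$, their posteriors do not depend on $\sigma_j$. The posterior mean of $\xi_{e^*}$ is
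$$\tanh\bigl(\tau+\sigma_jy^*\operatorname{artanh}\beta\bigr),$$
where $\tau$ is determined by the earlier samples at this state. Flipping $\sigma_j$ changes this mean by at most $2\beta$, the maximum being attained at $\tau=0$.

The sample has first coordinate $e^*$ with probability $1/m$. In that case, the mean of its sign changes by at most $2\beta^2$. A draw contains two samples, so it contributes at most
$$\frac2m\cdot\frac43(2\beta^2)^2\le\frac{11\beta^4}m.$$
The draws in all groups total at most $Q$. Hence $\kappa\le11\beta^4Q/(md)$.

*Conclusion.* Choose
$$\beta^2=\min\left\{\frac1{4H},\ \max\left\{\frac d{12nH},\sqrt{\frac{md}{22Q}}\right\}\right\}.$$
One of the two bounds gives $\kappa\le1/2$. Lemma 5 yields expected regret at least $\beta\sqrt H/20$, which is the claimed order. ∎

#### A.2.3 Main result: a fixed number of draws

*Proof of Proposition 4.* Proposition 5 with $Q=nHk$ gives the lower bound
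$$c\min\bigl\{1,\sqrt{L/n}+(sL/n)^{1/4}\bigr\}.$$
For $s\le1$ we have $v(1+s)^2\le4s$, and we are done. For $s>1$, it remains to prove a lower bound of $c\min\{1,(vs^2L/n)^{1/4}\}$.

*The gadget.* Put
$$\rho=\min\left\{\frac1m,\frac1{8k}\right\},\qquad\mu=\frac{2^{-9}}H\min\left\{1,\Bigl(\frac{vs^2d}n\Bigr)^{1/4}\right\},\qquad u=\frac\mu m.$$
Since $v\ge1$, we have $m\rho\ge v/(32H)\ge16\mu$. Thus $u\le\rho/16$.

The type consists of uniform signs $\xi_1,\dots,\xi_m$ and a list of $4k$ *items*, all independent. Each item equals $e$ with probability $\rho$, for every $e\in[m]$, and is blank otherwise. The distribution $p^\pm$ has two branches.

- **Common branch**, with probability $1-\mu$. Pick a uniform position in the list. If its item is blank, play the idle action. If its item is $e$, play $(e,y)$ with a uniform sign $y$.
- **Rare branch**, with probability $\mu$. Pick a uniform $e\in[m]$ and play $(e,\pm\xi_e)$.

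*The gap.* Let $S$ be the event that some step plays $(e,\xi_e)$ for an $e$ that is absent from that step's list. Then $\alpha_-=0$. A given $e$ is absent with probability $(1-\rho)^{4k}\ge1/2$. Hence
$$g\ge1-(1-\mu/2)^H\ge\mu H/4.$$

*The information in one step.* Let $\mathbf b$ denote the $2k$ samples in the $k$ draws at a state. Its law does not depend on $\sigma$. Given $\mathbf b$, the expert's action has law $P_\pm=\mathbb E[p^\pm\mid\mathbf b]$, according to the sign of its group. These two laws agree on the idle action, and
$$P_+(e,y)-P_-(e,y)=u\,y\,\mathbb E[\xi_e\mid\mathbf b].\tag{6}$$
Let $N_e$ count the samples with first coordinate $e$. We need three facts.

(i) *Given $\mathbf b$, each non-idle sample came from the rare branch with probability at most $8u/\rho\le1/2$.*

Condition on the other samples, their branches, and the list positions they used. At least half of the positions are unused, and the items there still have their prior law. The sample is therefore common and equal to $(e,y)$ with probability at least $(1-\mu)\cdot\frac12\cdot\rho\cdot\frac12\ge\rho/8$. It is rare and equal to $(e,y)$ with probability at most $u$. Bayes' rule and averaging over the extra conditioning prove (i).

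(ii) *We have $|\mathbb E[\xi_e\mid\mathbf b]|\le8uN_e/\rho$.*

Given $\mathbf b$ and all branches, $\xi_e$ is uniform unless some rare sample has first coordinate $e$. Apply (i) and a union bound.

(iii) *If $N_e\ge1$, then $P_\pm(e,y)\ge1/(32k)$ for both signs $y$.*

By (i), the list contains $e$ with posterior probability at least $1/2$. In that case $p^\pm(e,y)\ge(1-\mu)/(8k)\ge1/(16k)$.

By (6) and (ii), the laws $P_\pm$ differ only at actions with $N_e\ge1$. Bounding KL by the $\chi^2$ divergence, we obtain in either direction
$$\mathrm{KL}(P_\pm\|P_\mp)\le\sum_e2\cdot32k\cdot u^2\Bigl(\frac{8uN_e}\rho\Bigr)^2=\frac{2^{12}ku^4}{\rho^2}\sum_eN_e^2.$$

Let $\nu_e$ be the fraction of items equal to $e$. Then $\mathbb E\nu_e=\rho$ and $\mathbb E\nu_e^2\le\rho/(4k)+\rho^2$. Given the type, $N_e$ is binomial with $2k$ trials and success probability $z_e\le\nu_e+u$. From $u\le\rho\le1/(8k)$, we get $\mathbb Ez_e\le2\rho$ and $\mathbb Ez_e^2\le\rho/k$. Therefore
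$$\mathbb EN_e^2\le2k\,\mathbb Ez_e+4k^2\,\mathbb Ez_e^2\le8k\rho.$$

By the chain rule, the divergence between the two joint laws of $\mathbf b$ and the expert's action is at most
$$\frac{2^{15}k^2\mu^4}{m^3\rho}\le\frac{2^{24}k^2\max\{A,k\}\,\mu^4}{A^3}=\frac{2^{24}\mu^4H^3}{vs^2}.$$

*Conclusion.* We may give the learner all $k$ draws on arrival at each state. Every visited state has a fresh type, and each group contains $nH/d$ visited states in expectation. Hence
$$\kappa\le\frac{2^{24}(\mu H)^4\,n}{vs^2d}\le\frac12.$$
Lemma 5 gives expected regret at least $\mu H/32$, as required. ∎

#### A.2.4 Main result: a single draw

*Proof of Proposition 6.* For a deterministic expert, the samples of $\pi$ match one demonstration with probability
$$\mathbb E_{\pi^*}\prod_t\pi(a_t|x_t)=1-\mathrm{TV}(P^{\pi^*},P^\pi).$$
A policy with total variation above $\log(M/\delta)/n$ therefore matches all demonstrations with probability at most $\delta/M$. A union bound proves the first claim. The expert itself always matches.

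For the second claim, take $B$ equally likely prompts, each carrying an independent hidden uniform bit. The expert plays a uniform bit, and the other policy plays the hidden bit. The two policies are labelled in random order and sampled independently.

If no prompt repeats, all demonstrated and sampled actions are independent uniform bits under either labelling. The learner thus returns the wrong policy with probability at least $(1-n^2/B)/2$. That policy has regret $1/2$. Taking $B\ge5n^2$ completes the proof. ∎
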